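\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[a4paper,margin=2.8cm]{geometry}
\usepackage[round]{natbib}

\newcommand{\E}{\mathbb{E}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\bb}{\boldsymbol{\beta}}
\newcommand{\eps}{\varepsilon}
\newcommand{\errval}{\mathrm{e}_{\mathrm{val}}}
\newcommand{\errgen}{\mathrm{e}_{\mathrm{gen}}}
\newcommand{\bias}{\mathrm{bias}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\var}{Var}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\title{On the bias due to unsupervised feature selection:\\ a simpler proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Features are often screened by magnitude before the data are split for
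cross-validation. Although the responses play no part in this step, it can bias
the validation error. Moscovich and Rosset gave an exact formula for the bias
when one Gaussian feature is selected and then used in a linear regression.

In this paper, we derive their formula from one observation: given the selected
feature, the discarded features act as white noise. The formula is then a
consequence of the usual prediction variance of simple linear regression. The
same observation replaces the limit theorems in their asymptotic analysis by two
elementary bounds. It also corrects a constant: with $n$ training samples and
$p\to\infty$ features, the bias grows like $p/(n-2)$ rather than $p/n$.
\end{abstract}

\section{Introduction}

A validation set gives an unbiased estimate of a predictor's error when it has
had no part in building that predictor. This condition fails if features are
selected on the full data set. The danger is familiar when the selection looks
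at the responses \citep{AM2002}, but selection based on the covariates alone has
been regarded as harmless \citep[p.~246]{HTF2009}.

\citet{MR2022} showed that it is not. In their main example, the features of
largest variance are retained and a linear model is fitted to them. Their
Theorem~2 gives the exact bias when a single Gaussian feature is selected by its
sum of squares, and their Corollary~3 describes the bias in large samples and in
high dimensions. (We refer throughout to the arXiv version of their paper.)

In this paper, we give a simpler proof of that theorem and of the asymptotics
that follow from it. The difficulty in the problem is that selection makes the
training and validation rows dependent. We deal with it by conditioning on the
selected column. All that is then known about any other column is that it lies
in a ball about the origin, and a Gaussian vector restricted to such a ball
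still has uncorrelated coordinates of equal variance. We are left with a simple
linear regression with a fixed design and white noise.

Section~\ref{sec:notation} sets up the notation and Section~\ref{sec:basic}
proves the white noise property. Section~\ref{sec:main} states the theorem and
its corollary. In Section~\ref{sec:additional} we apply the same argument to
non-Gaussian features and to the selection of several features. The remaining
proofs are in the appendix.

\subsection{Motivation}

The original proof follows the discarded features individually. It expands the
fitted slope over the $p-1$ discarded columns, writes the validation loss as a
double sum, and removes the off-diagonal terms by averaging over the
coefficients. Three kinds of terms remain, and each has its own argument: a sign
flip, exchangeability of the columns, and a count of second moments. In our
proof, Proposition~\ref{prop:white} takes the place of the expansion, the sign
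flip and the exchangeability of the columns. Only the count of second moments is
kept. The proof also explains the random factor in the formula: its conditional
mean is the variance of a least squares slope.

The saving is larger for the corollary. The original argument uses the beta law
of a coordinate on the sphere, its normal limit, Slutsky's theorem and a
logarithmic bound on maxima of chi-squared variables, and it has to pass from
limits in distribution to limits of expectations. We obtain both regimes from
one exact identity.

\subsection{Related works}

The only earlier proof of the theorem that we know of is the one by
\citet{MR2022}. We take two steps from them: the count of second moments just
mentioned and, in the corollary, the splitting of the selected column into a
length and a direction. Their sign flip is a special case of the invariance that
we use. None of their results is assumed. Before their work, \citet{Hornung2015}
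measured the effect of several kinds of preprocessing on cross-validation
empirically.

Treating omitted Gaussian regressors as noise is a classical idea. It underlies
the exact risk formula of \citet{BF1983}; see also \citet{Leeb2008} and
\citet{BHX2020}. In that formula the features are chosen independently of the
data, so the noise is Gaussian and independent of the design. In our setting it
is neither. Our observation is that it remains conditionally white, across the
training and validation rows together, and that nothing more is needed.

\section{Notation and definitions} \label{sec:notation}

The data set consists of $N=n+m$ pairs $(\x_i,y_i)$, where $\x_i$ is a row
vector of $p\ge2$ features. The first $n$ pairs are used for training and the
last $m\ge1$ for validation. The errors of a predictor $\hat f$, including its
preprocessing stage, are
\begin{align}
  \errval=\frac1m\sum_{i=n+1}^{N}\{y_i-\hat f(\x_i)\}^2,
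  \qquad
  \errgen=\E_{\x,y}\{y-\hat f(\x)\}^2,
\end{align}
where $\E_{\x,y}$ averages over a new observation only.

\begin{definition}
The bias due to preprocessing is $\bias=\E(\errval-\errgen)$.
\end{definition}

All our procedures treat the validation pairs symmetrically, so $\E\,\errval$ is
the expected loss on the pair $(\x_{n+1},y_{n+1})$.

Let $X$ be the $N\times p$ matrix with rows $\x_i$. We write
$X_j\in\mathbb{R}^N$ for its $j$th column and $X_{*j}\in\mathbb{R}^n$ for the
training part of that column, and set
\begin{align}
  \hat\rho_{jk}=\frac{X_{*j}^TX_{*k}}{\|X_{*j}\|\,\|X_{*k}\|}.
\end{align}
We shall use the standard fact that $\E(1/\chi^2_k)$ equals $1/(k-2)$ for
$k\ge3$ and is infinite for $k=1,2$.

\section{Basic properties of the discarded features} \label{sec:basic}

Let the entries of $X$ and of $\bb=(\beta_1,\ldots,\beta_p)^T$ be independent
$\mathcal N(0,1)$ variables. Let $J$ be the index of the longest column of $X$,
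which is almost surely unique, and let $R=\|X_J\|$. We write $\E'$ for the
conditional expectation given $J$ and $X_J$. The part of $X\bb$ that comes from
the other columns is
\begin{align}
  \eps=\sum_{j\ne J}\beta_jX_j .
\end{align}

\begin{proposition} \label{prop:white}
There is a random variable $s^2\in(0,1]$, which is a function of $R$, such that
\begin{align}
  \E'X_jX_j^T=s^2I_N\quad(j\ne J),
  \qquad
  \E'\eps\eps^T=\sigma^2I_N,\quad\text{where }\sigma^2=(p-1)s^2 .
\end{align}
\end{proposition}

\begin{proof}
The columns of $X$ are independent. Hence, given $J$ and $X_J$, each other
column is a standard Gaussian vector conditioned to have length less than $R$.
This law is invariant under orthogonal maps, so its second moment matrix has the
form $s^2I_N$. Conditioning a vector to be short lowers its mean squared length,
so $s^2\le1$. Finally, $\bb$ is independent of $X$ and $\E\bb\bb^T=I_p$, so
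$\E'\eps\eps^T=\sum_{j\ne J}\E'X_jX_j^T$.
\end{proof}

\section{Main example: selecting one feature for linear regression}
\label{sec:main}

We now turn to the model analyzed in Section~4.3 of \citet{MR2022}, which is the
case $K=1$, $M=\eta=0$ in their notation.

\paragraph{Sampling distribution:}
$X$ and $\bb$ are as in Section~\ref{sec:basic} and $y_i=\x_i\bb$. A new
observation has an independent $\x\sim\mathcal N(0,I_p)$ and $y=\x\bb$.

\paragraph{Preprocessing:}
Keep only feature $J$, whose sum of squares over all $N$ rows is largest.

\paragraph{Predictor:}
Least squares through the origin, fitted to the training set:
\begin{align}
  \hat f(\x)=\hat\beta x_J,
  \qquad
  \hat\beta=\frac{1}{\|X_{*J}\|^2}\sum_{i=1}^nX_{i,J}\,y_i .
\end{align}

\subsection{Analysis}

We assume that $n\ge3$. This is no restriction, since the formula below has no
meaning otherwise (Remark~\ref{rem:small}). By ``any other column'' we mean an
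index $j_o\ne J$ that is specified by $J$ alone, such as the first discarded
one.

\begin{theorem}[Moscovich and Rosset] \label{thm:main}
With $J$ the selected column and $j_o$ any other column,
\begin{align} \label{eq:main}
  \bias=\E\left[
  \left\{(p-1)\hat\rho_{Jj_o}^2\frac{\|X_{*j_o}\|^2}{\|X_{*J}\|^2}-1\right\}
  \left(X_{n+1,J}^2-1\right)\right].
\end{align}
\end{theorem}

Both this theorem and the next result are proved in the appendix.

\begin{corollary} \label{cor:main}
In the same model:
\begin{enumerate}
\item[(a)] $-\sqrt{8p/N}\le\bias\le(p-1)/(n-2)$. In particular, if $p$ is fixed
and $n\to\infty$, or more generally if $p/n\to0$, then $\bias\to0$ uniformly in
$m$.
\item[(b)] If $n$ and $m$ are fixed and $p\to\infty$, then $\bias/p\to1/(n-2)$.
In particular, $\bias\to\infty$.
\end{enumerate}
\end{corollary}

\begin{remark}[the high-dimensional constant]
Corollary~3(b) of \citet{MR2022} states that $\bias/(p/n)\to1$. The correct
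limit is $n/(n-2)$. Their argument uses approximations that require large $n$.
For instance, it replaces $\|X_{*J}\|^2/R^2$ by $n/N$, whereas this ratio has
the same non-degenerate law for every $p$. Their conclusion that the bias
diverges is unaffected.
\end{remark}

\begin{remark}[very small training sets] \label{rem:small}
For $n\le2$ the expectation in \eqref{eq:main} does not exist. Let $A$ be the
event that $X_{n+1,1}^2\in[2,3]$ and $\|X_j\|^2<1/2$ for all $j>1$. It has
positive probability, forces $J=1$ and is independent of $X_{*1}$. Given $A$,
the first term in braces has mean proportional to $\E\|X_{*1}\|^{-2}=\infty$, by
the orthogonal invariance of $X_{j_o}$. So the positive part of the integrand
has infinite mean. Replacing $[2,3]$ by $[1/2,3/4]$ shows the same for the
negative part.
\end{remark}

\section{Additional examples} \label{sec:additional}

The following extensions are not needed for Section~\ref{sec:main}.

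\subsection{Symmetric non-Gaussian features}

Theorem~\ref{thm:main} also holds when the entries of $X$ are i.i.d.\ with
variance one and a bounded symmetric density, for example a standardized $t(4)$
density. A column restricted to a ball is then invariant in law under
permutations and sign changes of its coordinates. This is enough to make its
second moment matrix a multiple of $I_N$, so Proposition~\ref{prop:white} holds.
The bounded density gives $\E\|X_{*j}\|^{-2}<\infty$ for $n\ge3$, and the proof
of the theorem applies as written.

\subsection{Several features, unequal scales and noise}

\paragraph{Sampling distribution:}
The entries of column $j$ are now $\mathcal N(0,c_j^2)$ with $c_j>0$, and
independent $\mathcal N(0,\tau^2)$ noise is added to every response.

\paragraph{Preprocessing:}
Keep the set $J$ of the $K$ columns with the largest sums of squares, where
$K<p$ and $K\le n-2$.

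\paragraph{Predictor:}
Least squares through the origin on the selected features.

\medskip
Let $U\in\mathbb{R}^{n\times K}$ be the training part of the selected columns,
let $v\in\mathbb{R}^K$ hold their entries in row $n+1$, and let
$D=\mathrm{diag}(c_j^2:j\in J)$. With $\E'$ now conditioning on $J$ and all the
selected columns, put $\sigma^2=\tau^2+\sum_{j\notin J}\E'X_{1,j}^2$.

\begin{theorem} \label{thm:several}
In this model,
\begin{align} \label{eq:several}
  \bias=\E\tr\left[\left\{\sigma^2(U^TU)^{-1}-I_K\right\}(vv^T-D)\right].
\end{align}
\end{theorem}

The proof is in the appendix. This covers the Gaussian sampling distributions
simulated in the main example of \citet{MR2022}, with one difference. Their
simulations rank the features by centered variance, while our results, like
their theorem, rank them by sum of squares.

\section{Conclusion}

Selecting features by length changes the size of the discarded columns but gives
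them no preferred direction. They can therefore be treated as white noise, much
as if the features had been fixed in advance. This has three consequences:
\begin{enumerate}
\item[(a)] The bias formula of Moscovich and Rosset reduces to the prediction
variance of simple linear regression.
\item[(b)] In their model the bias vanishes when $p/n\to0$, and is asymptotic to
$p/(n-2)$ when the sample is fixed and $p\to\infty$.
\item[(c)] The bias formula extends, with the same proof, to several features,
unequal scales and noisy responses.
\end{enumerate}

\appendix
\section*{Appendix. Technical proofs}

\subsection*{Proof of Theorem \ref{thm:main}}

Write $u=X_{*J}$ and $v=X_{n+1,J}$. The responses are
$y_i=\beta_JX_{i,J}+\eps_i$, so the error in the slope is
$\Delta=\hat\beta-\beta_J=\sum_{i\le n}u_i\eps_i/\|u\|^2$. Since $\eps$ is white
by Proposition~\ref{prop:white},
\begin{align*}
  \E'\Delta^2=V:=\sigma^2/\|u\|^2,
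  \qquad
  \E'(\Delta\,\eps_{n+1})=0 .
\end{align*}
The residual in row $n+1$ is $\eps_{n+1}-\Delta v$, and
$\errgen=\sum_{j\ne J}\beta_j^2+\Delta^2$. Hence
\begin{align} \label{eq:errors}
  \E\,\errval=\E(\sigma^2+Vv^2),
  \qquad
  \E\,\errgen=p-1+\E V .
\end{align}
Both are finite, because $V\le p\sum_j\|X_{*j}\|^{-2}$ and
$v^2\le\|\x_{n+1}\|^2$, and these two bounds are independent and integrable. Now
$\E(\sigma^2+v^2)=\E\|\x_{n+1}\|^2=p$, so subtraction gives
\begin{align*}
  \bias=\E\{(V-1)(v^2-1)\}.
\end{align*}
This is \eqref{eq:main}. Indeed, $v$ is fixed by the conditioning, and the first
term in braces in \eqref{eq:main} equals $(p-1)(u^TX_{*j_o})^2/\|u\|^4$, whose
conditional mean is $V$ by Proposition~\ref{prop:white}. \qed

\subsection*{Proof of Corollary \ref{cor:main}}

The directions of the columns are uniform and independent of their lengths, and
$J$ depends only on the lengths. So the direction of $X_J$ is uniform and
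independent of $R$. The ratios $v^2/\|u\|^2$ and $R^2/\|u\|^2$ depend only on
this direction. They are therefore independent of $R$ and have the same means as
for a standard Gaussian vector, namely $1/(n-2)$ and $1+m/(n-2)=(N-2)/(n-2)$.
Since $\sigma^2=(p-1)s^2$ is a function of $R$, Eq.~\eqref{eq:errors} gives
\begin{align} \label{eq:exact}
  \bias=\frac{n-1}{n-2}\,\E\sigma^2-(p-1)-\frac{N-2}{n-2}\,\E\frac{\sigma^2}{R^2}
  =\frac{(p-1)(1-b)-(n-1)a}{n-2},
\end{align}
where $a=p-1-\E\sigma^2\ge0$ and $b=(N-2)\,\E(s^2/R^2)\ge0$. Using
$\E\sigma^2=p-\E v^2$ and the Cauchy--Schwarz inequality for $a$, and using
$s^2\le1$ and $R\ge\|X_1\|$ for $b$, we obtain
\begin{align*}
  a=\E\left(\frac{R^2}{N}-1\right)
  \le\left(\sum_{j=1}^p\var\frac{\|X_j\|^2}{N}\right)^{1/2}=\sqrt{\frac{2p}{N}},
  \qquad
  b\le(N-2)\,\E R^{-2}\le1 .
\end{align*}
Part (a) follows from \eqref{eq:exact}, because $(n-1)/(n-2)\le2$.

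For part (b), fix $N$ and add columns one at a time. Then $R\to\infty$ almost
surely and $R^{-2}\le\|X_1\|^{-2}$, so $b\to0$ by dominated convergence. Also
$a/p\to0$. Dividing \eqref{eq:exact} by $p$ gives the limit $1/(n-2)$. \qed

\subsection*{Proof of Theorem \ref{thm:several}}

Given $J$ and the selected columns, each discarded column is conditioned to be
shorter than the shortest selected one. Let $\eps$ be the sum of
$\sum_{j\notin J}\beta_jX_j$ and the response noise. As in
Proposition~\ref{prop:white}, $\E'\eps\eps^T=\sigma^2I_N$. The coefficient error
$\Delta=(U^TU)^{-1}U^T(\eps_1,\ldots,\eps_n)^T$ therefore satisfies
$\E'\Delta\Delta^T=V:=\sigma^2(U^TU)^{-1}$ and $\E'(\Delta\,\eps_{n+1})=0$. With
$t=\tau^2+\sum_{j=1}^pc_j^2$, we have
\begin{align*}
  \E\,\errval=\E(\sigma^2+v^TVv),
  \qquad
  \E\,\errgen=t+\E\tr(VD-D),
  \qquad
  \E(\sigma^2+\|v\|^2)=t .
\end{align*}
Subtraction gives \eqref{eq:several}, provided that these expectations are
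finite.

To check this, note that $\sigma^2\le t$ and $\|v\|\le\|\x_{n+1}\|$, and bound
$\tr(U^TU)^{-1}$ by the sum of the same trace over all sets of $K$ training
columns. That sum is independent of $\x_{n+1}$. For a fixed set, each diagonal
entry of the inverse Gram matrix is the reciprocal of the squared distance from
one column to the span of the others. It is thus distributed as
$1/(c_j^2\chi^2_{n-K+1})$, which is integrable since $n-K+1\ge3$. \qed

\end{document}
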